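\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\sU}{\mathscr U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\hN}{\widehat N}
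\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Singular Times of Optimal Feedback in Stochastic Linear-Quadratic Control: A Quasi-Analytic Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite-horizon homogeneous stochastic linear-quadratic (LQ) problem with deterministic coefficients that is open-loop solvable at every initial pair. It is known to have an optimal feedback which is locally square integrable away from countably many singular times. This paper determines when such times occur. If the coefficients are constant or real-analytic, then only the terminal time $T$ can be singular, and the value matrix and the least-norm optimal feedback are analytic on $[0,T)$. No rank condition or uniform convexity is needed. Among Denjoy--Carleman classes with log-convex, derivation-stable weights, the corresponding statement holds exactly for the quasi-analytic ones. In every other such class, the singular times can form any compact well-ordered subset of $(0,T]$, and the value can jump on any prescribed part of that set. For measurable coefficients with the usual integrability, the singular times of the least-norm feedback are shared by all optimal feedbacks. They are the times at which the least optimal control energy blows up, and we bound this blow-up from below with the best constant. The feedback results extend to open-loop solvable non-homogeneous problems, and to zero-sum games having an open-loop saddle point at every initial pair.
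\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic control, generalized closed-loop solvability, singular times, Riccati equation, quasi-analytic classes.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93E20, 26E10.

\section{Introduction}

The feedback solution of stochastic LQ problems with positive weights goes back to Wonham \cite{Wonham}. Chen, Li and Zhou \cite{CLZ} found that an indefinite control weight is compatible with solvability, and Ait Rami, Moore and Zhou \cite{AMZ} treated degenerate problems through a Riccati equation with a pseudoinverse. Sun and Yong \cite{SY} and Sun, Li and Yong \cite{SLY} separated two notions of solvability. Open-loop solvability asks for an optimal control at each initial pair. Closed-loop solvability asks for one square integrable feedback gain that produces such controls. On a finite horizon the second notion is strictly stronger.

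The gap can be closed by admitting singular gains. Wang, Sun and Yong \cite{WSY} introduced weak closed-loop strategies for this purpose and obtained them as limits of regularized gains. The mean-field and regime-switching versions in \cite{SW,WLX} use gains that are locally square integrable in the interior of the horizon. The closest work to ours is that of Mei \cite[Theorem 3.6]{Mei}, which allows interior singularities. It shows that in an open-loop solvable homogeneous problem a single gain generates all least-norm optimal controls. Moreover, $[0,T)$ splits into countably many intervals $[t_k,s_k)$ on which this gain is locally square integrable and the Riccati equation holds, while the value may jump at the times $s_k$. For random coefficients, and without attainment of the infimum, Zhang, Yang and Meng \cite{ZYM} recently described the value by a Riccati equation with an additional measure, which vanishes where the effective control weight is uniformly positive.

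These results do not say which degenerate problems have interior singular times, or whether another optimal gain could avoid them. Two elementary problems indicate what is at stake.

\begin{example}\label{ex:intro}
Let $T=2$ and let the state and the control be scalar.

(1). Let $B$ be smooth, positive on $[0,1)$ and zero on $[1,2]$. Minimize $X(2)^2$ subject to $\dot X=Bu$, $X(s)=x$. For $s<1$ the optimal controls are those giving $X(1)=0$, and for $s\ge1$ every control is optimal. The problem is thus open-loop solvable. Its value jumps at time $1$, and no optimal gain is integrable there.

(2). To get the same effect with polynomial coefficients, one may continue an example of \cite{Mei} past its singular time:
$$\dot X=u,\qquad J(s,x;u)=\int_s^2\big((1-t)u+X\big)^2dt .$$
For $s\neq1$ the feedback $u=-X/(1-t)$ has an outcome of cost zero, and the gain has an interior pole. But solvability is lost at $s=1$. Steering linearly to zero in time $\e$ costs at most $\e x^2$, whereas zero cost forces $X(t)=c(t-1)$ and hence $x=0$.
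\end{example}

The question is therefore: {\bf can an open-loop solvable problem with constant or analytic coefficients have a singular time before $T$, and which sets of singular times are possible in general?}

The first answer is no. In the theorem of \cite{Mei}, the countable decomposition then reduces to the single interval $[0,T)$, interior jumps disappear, and local square integrability improves to analyticity. This does not follow from Cauchy's theorem for analytic equations. The Riccati equation contains the pseudoinverse of $R+D^\top PD$, and the rank of this matrix depends on the unknown $P$, which is a priori only piecewise absolutely continuous.

We also locate the threshold of this phenomenon among the Denjoy--Carleman classes of Definition \ref{def:class}. It holds in the quasi-analytic classes. In all the others, including the Gevrey classes, every configuration of singular times and jumps that is possible for measurable coefficients already occurs. Finally, for open-loop solvable problems with measurable coefficients, we show that no optimal gain avoids a singular time of the least-norm gain.

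Section \ref{sec:form} sets up the problem, and Section \ref{sec:main} states the main theorem. Section \ref{sec:bell} constructs the least-norm feedback without using convexity. Section \ref{sec:ric} contains the main new argument, a continuation theorem for degenerate Riccati systems. The main theorem is proved in Section \ref{sec:proof} and extended to non-homogeneous problems and games in Section \ref{sec:ext}. Section \ref{sec:end} concludes, and the facts needed about function classes are in Appendix \ref{app}.

\section{Formulation}\label{sec:form}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\cF_t\}$. We write $\Sym^n$ for the symmetric $n\times n$ matrices, $|M|$ for the operator norm and $M^\dagger$ for the Moore--Penrose inverse. The space $\sU[s,T]$ consists of the progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_s^T|u|^2dt<\infty$. The state equation in $\R^n$ and the cost are
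\begin{gather}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=x,\label{state}\\
J(s,x;u)=\E\Big[\int_s^T\big(\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran\big)dt+\lan GX(T),X(T)\ran\Big].\label{cost}
\end{gather}
Our standing assumptions are those of \cite{Mei}. The coefficients are deterministic, $Q,R,G$ are symmetric, and
$$A,Q\in L^1(0,T),\qquad B,C,S\in L^2(0,T),\qquad D,R\in L^\infty(0,T).$$

\noindent{\bf Problem (LQ):} given $(s,x)\in[0,T]\times\R^n$, minimize $J(s,x;\cdot)$ over $\sU[s,T]$.

\medskip
Equation \eqref{state} is also well posed for an $\cF_s$-measurable square integrable initial state $\xi$, and
\begin{equation}\label{est}
\E\sup_{s\le t\le T}|X(t)|^2\le c\big(\E|\xi|^2+\|u\|^2\big)
\end{equation}
with $c$ independent of $s$; see \cite{SY}. If $\Th\in L^2(a,b;\R^{m\times n})$, the same applies on $[a,b]$ with $A+B\Th$ and $C+D\Th$ in place of $A$ and $C$. In particular, for a fixed initial state at $s\in[a,b]$, the map $u\mapsto u-\Th X$ is a bijection of $\sU[s,b]$.

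\begin{definition}[Solvability \cite{SLY,Mei}]
Problem (LQ) is {\it open-loop solvable} if the minimum is attained at every $(s,x)$. A measurable function $\Th:[0,T]\to\R^{m\times n}$ is an {\it admissible strategy} if, for every $(s,x)$, some $u\in\sU[s,T]$ and its state satisfy $u=\Th X$. The strategy is {\it optimal} if these controls are optimal. The problem is {\it generalized closed-loop solvable} if it has an optimal strategy, and {\it closed-loop solvable} if it has one in $L^2(0,T)$.
\end{definition}

Strategies that agree a.e.\ are identified. For $P\in\Sym^n$ put
$$K(P)=A^\top P+PA+C^\top PC+Q,\quad L(P)=B^\top P+D^\top PC+S,\quad N(P)=R+D^\top PD.$$

\begin{definition}[Riccati System]
An absolutely continuous $P:[a,b]\to\Sym^n$ and a function $\Th\in L^2(a,b;\R^{m\times n})$ solve the {\it Riccati system} on $[a,b]$ if
\begin{equation}\label{ric}
\dot P+K(P)+L(P)^\top\Th=0,\qquad L(P)+N(P)\Th=0\qquad\text{a.e.}
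\end{equation}
\end{definition}

System \eqref{ric} implies $\dot P+K-L^\top N^\dagger L=0$, $\Img L\subseteq\Img N$ and $N^\dagger L\in L^2$. If also $N(P)\ge0$, then $P$ is an $L^2$-regular solution of the Riccati equation in the sense of \cite{Mei}. We shall use the following classical result; see \cite[Chapter 6]{YZ} or \cite{SLY}.

\begin{theorem}\label{thm:std}
Suppose the coefficients are continuous, $S=0$, $Q\ge0$, $G\ge0$ and $R>0$. Then $\dot P+K-L^\top N^{-1}L=0$, $P(T)=G$, has a solution $P\ge0$ on the whole horizon. The minimal cost is $\lan P(s)x,x\ran$, and the unique optimal control is $u=-N(P)^{-1}L(P)X$.
\end{theorem}

\section{Singular Times}\label{sec:main}

\begin{definition}[Singular Set]
The {\it singular set} $\Sigma(\Th)$ of a strategy consists of the times $\tau\in[0,T]$ such that $\Th$ is not square integrable on any neighborhood of $\tau$ in $[0,T]$.
\end{definition}

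The next proposition restates \cite[Propositions 3.2 and 3.3]{Mei}. We include a short proof.

\begin{proposition}\label{prop:adm}
An admissible strategy $\Th$ is square integrable on a right neighborhood of each $s<T$, and it generates a unique control from each $(s,x)$. The set $\Sigma(\Th)$ is a compact subset of $(0,T]$ and is well-ordered by the usual order.
\end{proposition}

\begin{proof}
Let the columns of $U$ and $\cX$ be controls and states generated by $\Th$ from the coordinate vectors at time $s$. Then $\E U=\Th\,\E\cX$. Since $\E U\in L^2$, and $\E\cX$ is continuous and equals $I$ at $s$, the first claim follows.

Two states generated from $(s,x)$ agree on a maximal interval $[s,t]$. If $t<T$, the first claim and uniqueness for linear equations extend the agreement beyond $t$. Hence $t=T$. Finally, $\Sigma(\Th)$ is closed, and by the first claim it contains neither $0$ nor a strictly decreasing infinite sequence.
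\end{proof}

Suppose that Problem (LQ) is open-loop solvable. By Lemma \ref{lem:min} below there are symmetric matrices $P(s)$ and $H(s)$ with
$$\min_uJ(s,x;u)=\lan P(s)x,x\ran,\qquad \min\{\|u\|^2:u\text{ is optimal at }(s,x)\}=\lan H(s)x,x\ran.$$
The matrix $H$ appears in \cite{Mei} as a derivative of the regularized value. We define two sets without reference to any strategy:
$$\Sigma=\Big\{\tau\in(0,T]:\limsup_{s\uparrow\tau}|H(s)|=\infty\Big\},\qquad \Gamma=\{\tau\in[0,T]:P\text{ is discontinuous at }\tau\}.$$

\begin{definition}[Denjoy--Carleman Classes]\label{def:class}
A {\it weight} is a sequence $1=\mu_0\le\mu_1\le\cdots$ with $\mu_j^2\le\mu_{j-1}\mu_{j+1}$ and $\mu_{j+1}\le c^{j+1}\mu_j$ for some $c$. A function $\phi$ is {\it of class $C^\mu$ near $\tau$} if it is smooth on a relative neighborhood of $\tau$ and satisfies there, for some constant $c_\phi$,
$$|\phi^{(j)}|\le c_\phi^{\,j+1}j!\,\mu_j\qquad(j\ge0).$$
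It is of class $C^\mu$ on a set if this holds near each point of the set. The weight is {\it quasi-analytic} if $\sum_{j\ge1}\mu_{j-1}/(j\mu_j)=\infty$.
\end{definition}

The weight $\mu_j=1$ gives the real-analytic functions. For $a\geq0$, the weight $\mu_j=\prod_{i=1}^j\log^a(e+i)$ is quasi-analytic exactly when $a\le1$. The Gevrey weights $\mu_j=(j!)^a$, $a>0$, are not quasi-analytic. Our main result follows.

\begin{theorem}\label{thm:main}
{\rm(1).} Suppose Problem (LQ) is open-loop solvable. There is an optimal strategy $\Th^*$ that generates the least-norm optimal control at every initial pair, and
\begin{equation}\label{incl}
\Gamma\subseteq\Sigma=\Sigma(\Th^*)\subseteq\Sigma(\Th)\qquad\text{for every optimal strategy }\Th.
\end{equation}
If $(a,b]\cap\Sigma=\emptyset$, then $(P,\Th^*)$ solves \eqref{ric} on $[a,b]$ and $N(P)\ge0$ a.e.\ there. If $\tau\in\Sigma$, then
\begin{equation}\label{rate}
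\liminf_{s\uparrow\tau}\,|H(s)|\int_s^\tau|B|^2dt\ge1,
\end{equation}
and $\int_s^\tau|B\Th|\,dt=\infty$ for every optimal strategy $\Th$ and every $s<\tau$.

\smallskip
{\rm(2).} Suppose Problem (LQ) is open-loop solvable, $\mu$ is a quasi-analytic weight, and $A,B,C,D,Q,S,R$ are of class $C^\mu$ near $\tau$. If $\tau<T$, then $\tau\notin\Sigma$, and $P$, $H$, $\Th^*$ are of class $C^\mu$ near $\tau$. The same regularity holds for $\tau=T$ provided $T\notin\Sigma$.

\smallskip
{\rm(3).} Let $\mu$ be a weight that is not quasi-analytic. Let $\Sigma_0\subset(0,T]$ be compact and well-ordered, and let $\Gamma_0\subseteq\Sigma_0$. There is an open-loop solvable problem with $n=m=1$, nonnegative cost and coefficients of class $C^\mu$ on $[0,T]$, for which
$$\Sigma=\Sigma_0,\qquad\Gamma=\Gamma_0.$$
For this problem, equality holds in \eqref{rate} at every isolated point of $\Sigma_0$.
\end{theorem}

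In (1), the existence of $\Th^*$ and the Riccati equation between its singular times are due to Mei \cite{Mei}. We prove them again because Section \ref{sec:ext} needs them without convexity. What (1) adds is the identification of $\Sigma(\Th^*)$, its minimality, and the blow-up statements. In particular, an open-loop solvable problem is closed-loop solvable if and only if $\Sigma=\emptyset$.

Parts (2) and (3) are the main contribution. By Proposition \ref{prop:adm} and \eqref{incl}, the pairs in (3) are all the pairs $(\Sigma,\Gamma)$ that can occur, even for measurable coefficients. The terminal time is a real exception in (2): for $\dot X=u$ and $J=\E X(T)^2$ one has $H(s)=1/(T-s)$.

The following consequences are immediate.

\begin{corollary}
{\rm(1).} For coefficients that are analytic on $[0,T]$, and in particular for constant ones, open-loop solvability is equivalent to the existence of an optimal strategy analytic on $[0,T)$. Closed-loop solvability is equivalent to the existence of one analytic on $[0,T]$.

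{\rm(2).} If an open-loop solvable problem has coefficients that are analytic outside a finite set $F$, then $\Sigma\subseteq F\cup\{T\}$.

{\rm(3).} Fix a weight $\mu$. Each of the following properties holds for all open-loop solvable problems with $C^\mu$ coefficients if and only if $\mu$ is quasi-analytic: $\Sigma\subseteq\{T\}$; $\Sigma$ is finite; $P$ is continuous on $[0,T)$.
\end{corollary}

\section{Stationary Controls and the Bellman Principle}\label{sec:bell}

Neither solvability nor convexity is assumed in this section. For state-control pairs $(X,u)$ and $(X',u')$ starting from $(s,\xi)$ and $(s,\xi')$, put
\begin{gather*}
f=\lan QX,X'\ran+\lan SX,u'\ran+\lan SX',u\ran+\lan Ru,u'\ran,\\
\cB_s(\xi,u;\xi',u')=\E\Big[\int_s^Tf\,dt+\lan GX(T),X'(T)\ran\Big].
\end{gather*}
This is a symmetric bilinear form, bounded by \eqref{est}. Call $u$ {\it stationary} at $(s,\xi)$ if $\cB_s(\xi,u;0,v)=0$ for all $v\in\sU[s,T]$. Let $\cT$ be the set of times $s$ such that a stationary control exists at $(s,x)$ for every $x\in\R^n$. Since
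\begin{equation}\label{expand}
J(s,x;u+v)=J(s,x;u)+2\cB_s(x,u;0,v)+J(s,0;v),
\end{equation}
a control is optimal if and only if it is stationary and $J(s,0;\cdot)\ge0$. For an open-loop solvable problem, therefore, $\cT=[0,T]$ and the stationary controls are the optimal ones.

\begin{lemma}\label{lem:min}
{\rm(1).} If a stationary control exists at $(s,\xi)$, then one exists at $(s,\E\xi)$.

{\rm(2).} Let $s\in\cT$. There are matrices $P(s),H(s)\in\Sym^n$ and an $\R^{m\times n}$-valued process $U_s$ independent of $\cF_s$ with the following properties. For each $\xi$, the control $U_s\xi$ is the unique stationary control of least norm at $(s,\xi)$, and $\|U_s\xi\|^2=\E\lan H(s)\xi,\xi\ran$. If $u$ is any stationary control at $(s,\xi)$, then
\begin{equation}\label{value}
\cB_s(\xi,u;\xi',u')=\E\lan P(s)\xi,\xi'\ran\qquad\text{for all }(\xi',u').
\end{equation}
\end{lemma}

\begin{proof}
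Let $\sU^0$ be the space of controls adapted to the increments of $W$ after $s$. Let $\eta_0=1,\eta_1,\dots$ be an orthonormal basis of $L^2(\cF_s)$. By independence, $\sU[s,T]$ is the orthogonal sum of the spaces $\eta_i\sU^0$. Write $\xi=\sum\eta_ix_i$ and $u=\sum\eta_iu_i$ with $x_i\in\R^n$ and $u_i\in\sU^0$. The state expands in the same way, so
\begin{equation}\label{orth}
\|u\|^2=\sum_i\|u_i\|^2,\qquad \cB_s(\xi,u;\xi',u')=\sum_i\cB_s(x_i,u_i;x_i',u_i').
\end{equation}
Hence $u$ is stationary at $(s,\xi)$ if and only if every $u_i$ is stationary at $(s,x_i)$. As $x_0=\E\xi$, this proves (1).

For $s\in\cT$, the stationary controls at $(s,x)$ form a closed affine space. Its element of least norm is the one orthogonal to the stationary controls at $(s,0)$, so it has the form $U_sx$. By \eqref{orth} it lies in $\sU^0$, and the least-norm stationary control at $(s,\xi)$ is $\sum\eta_iU_sx_i=U_s\xi$. Define
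$$H(s)=\E\int_s^TU_s^\top U_s\,dt,\qquad \lan P(s)x,x'\ran=\cB_s(x,U_sx;x',U_sx').$$
On the left of \eqref{value} we may replace $u'$ by $U_s\xi'$, because $u$ is stationary. We may then replace $u$ by $U_s\xi$, because $U_s\xi'$ is stationary. Now \eqref{orth} gives \eqref{value}.
\end{proof}

Let $\cX_s$ be the matrix state driven by $U_s$, with $\cX_s(s)=I$. For $s\le b\le T$, call the restrictions of a control to $[s,b]$ and $[b,T]$ its {\it head} and {\it tail}. Testing against controls with zero head shows that the tail of a stationary control is stationary at $(b,X(b))$. For $b\in\cT$ put
$$\cB_{s,b}(x,u;x',u')=\E\Big[\int_s^bf\,dt+\lan P(b)X(b),X'(b)\ran\Big].$$
This form depends only on the heads.

\begin{lemma}[Bellman Principle]\label{lem:bell}
Let $s\le b$ and $b\in\cT$. If the tail of $u$ is stationary, then $\cB_s(x,u;\cdot,\cdot)=\cB_{s,b}(x,u;\cdot,\cdot)$. Consequently, $u$ is stationary at $(s,x)$ if and only if its tail is stationary and $\cB_{s,b}(x,u;0,\cdot)=0$. If also $s\in\cT$, then
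\begin{equation}\label{flow}
U_s=U_b\,\cX_s(b)\qquad\text{on }[b,T].
\end{equation}
\end{lemma}

\begin{proof}
Split $\cB_s$ at $b$ and apply \eqref{value} to the second part. This proves the first two claims. It follows that a stationary control remains stationary when its tail is replaced by $U_bX(b)$. Minimality of the norm then gives \eqref{flow}.
\end{proof}

The device of recovering a gain from the expected control and the expected state, used next, also appears in \cite{WSY,Mei}.

\begin{proposition}\label{prop:fb}
For each $s\in\cT\setminus\{T\}$ there is $\e_s>0$ with $[s,s+\e_s]\subseteq\cT$. There is one measurable function $\Th^*$, square integrable on each of these intervals, such that for every $s\in\cT$,
$$U_s(t)=\Th^*(t)\cX_s(t)\quad\text{a.s., for a.e. }t\in\cT\cap[s,T].$$
\end{proposition}

\begin{proof}
Choose $\e_s$ so that $M_s=\E\cX_s$ is invertible on $[s,s+\e_s]$. The tail of $U_sx$ is stationary at $(t,\cX_s(t)x)$. By Lemma \ref{lem:min}(1), a stationary control exists at $(t,M_s(t)x)$. Thus $[s,s+\e_s]\subseteq\cT$.

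For $t\in\cT\setminus\{T\}$ put $\Th_h(t)=h^{-1}\int_t^{t+h}\E U_t(r)\,dr$. Let $\Th^*(t)=\lim_{h\downarrow0}\Th_h(t)$ where this limit exists, and $\Th^*(t)=0$ at all other times. For $s\le t<T$ in $\cT$, identity \eqref{flow} and independence give
\begin{equation}\label{avg}
\E\Big[\frac1h\int_t^{t+h}U_s(r)\,dr\,\Big|\,\cF_t\Big]=\Th_h(t)\cX_s(t).
\end{equation}
By Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, the left side tends to $U_s(t)$ in $L^2(\Omega)$ for a.e.\ $t$. Taking expectations, we see that $\Th_h\to(\E U_s)M_s^{-1}$ a.e.\ on $[s,s+\e_s]$. Hence $\Th^*\in L^2(s,s+\e_s)$.

The union of the intervals $(s,s+\e_s)$ is the union of countably many of them. It omits only countably many points $s$ of $\cT\setminus\{T\}$, since the intervals attached to omitted points are disjoint. So $\Th^*$ is measurable and $\Th_h\to\Th^*$ a.e.\ on $\cT$. Let $h\downarrow0$ in \eqref{avg} to conclude.
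\end{proof}

The last lemma of this section localizes the relation between feedback and the Riccati equation found in \cite{SY,SLY}.

\begin{lemma}\label{lem:ric}
Let $0\le a<b$ and $b\in\cT$.

{\rm(1).} If $[a,b]\subseteq\cT$ and $\Th^*\in L^2(a,b)$, then $(P,\Th^*)$ solves \eqref{ric} on $[a,b]$.

{\rm(2).} If $(\Pi,\Th)$ solves \eqref{ric} on $[a,b]$ and $\Pi(b)=P(b)$, then $[a,b]\subseteq\cT$ and $P=\Pi$ there. For $s\in[a,b]$,
\begin{equation}\label{square}
\cB_{s,b}(x,u;x',u')=\lan\Pi(s)x,x'\ran+\E\int_s^b\lan N(\Pi)(u-\Th X),u'-\Th X'\ran\,dt.
\end{equation}
A control is stationary at $(s,x)$ if and only if its tail is stationary and $N(\Pi)(u-\Th X)=0$ on $[s,b]$.
\end{lemma}

\begin{proof}
Let $\Pi$ be symmetric and absolutely continuous with $\Pi(b)=P(b)$, and evaluate $K,L,N$ at $\Pi$. It\^o's formula gives
\begin{equation}\label{ito}
\cB_{s,b}(x,u;x',u')=\lan\Pi(s)x,x'\ran+\E\int_s^b\Big(\lan(\dot\Pi+K)X+L^\top u,X'\ran+\lan LX+Nu,u'\ran\Big)dt.
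\end{equation}
The stochastic integral has mean zero by \eqref{est} and the Burkholder--Davis--Gundy inequality.

(1). Write $\Th=\Th^*$. Let $\Pi$ solve
$$\dot\Pi+K+L^\top\Th+\Th^\top(L+N\Th)=0,\qquad\Pi(b)=P(b).$$
This is a linear equation in $\Sym^n$ with integrable coefficients. With $u=U_sx=\Th X$, identities \eqref{value} and \eqref{ito} and Lemma \ref{lem:bell} yield
$$\lan(P(s)-\Pi(s))x,x'\ran=\E\int_s^b\lan(L+N\Th)\cX_sx,\,u'-\Th X'\ran\,dt.$$
Both $x'$ and $u'-\Th X'$ are arbitrary. Hence $P=\Pi$ and $(L+N\Th)\cX_a=0$. The matrix $M=\E\cX_a$ solves $\dot M=(A+B\Th)M$, so it is invertible on $[a,b]$. Therefore $L+N\Th=0$, and \eqref{ric} follows.

(2). Substituting $L=-N\Th$ and $\dot\Pi+K=\Th^\top N\Th$ in \eqref{ito} gives \eqref{square}. Since $u'-\Th X'$ is arbitrary, Lemma \ref{lem:bell} gives the description of the stationary controls. In particular, the head $\Th X$ followed by the tail $U_bX(b)$ is stationary. Thus $s\in\cT$, and \eqref{value} shows that $P(s)=\Pi(s)$.
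\end{proof}

\section{Continuation of the Riccati System}\label{sec:ric}

Fix a quasi-analytic weight $\mu$, and let $\cI$ be $\R$ or $[0,\infty)$. Let $\cO$ be the ring of germs at $0$ of $C^\mu$ functions on $\cI$. For a matrix, membership in $\cO$ refers to its entries. By Appendix \ref{app}, every nonzero element of $\cO$ is $t^l$ times a unit, for some integer $l\ge0$. Hence $\cO[1/t]$ is a field, and the following hold.
\begin{itemize}
\item[(Q1)] An element of $\cO[1/t]$ that is square integrable on some $(0,\e)$ lies in $\cO$.
\item[(Q2)] If $\rho\in\cO$ and $\int_0^t\rho=o(t^k)$ as $t\downarrow0$, where $k\ge0$ is an integer, then $\rho\in t^k\cO$.
\item[(Q3)] An element of $\cO$ that vanishes a.e.\ on some $(0,\e)$ is zero.
\end{itemize}

In the next theorem, $K,L,N$ may be any affine maps from $\Sym^n$ to $\Sym^n$, $\R^{m\times n}$ and $\Sym^m$, respectively, with coefficients in $\cO$. No sign or rank condition is imposed.

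\begin{theorem}\label{thm:cont}
Suppose $(P,\Th)$ solves \eqref{ric} on some interval $[0,\e_0]$, with $P$ absolutely continuous and $\Th\in L^2$. Then there are matrices $\Pi,\Th_0,E\in\cO$ such that:

{\rm(i)} $\Pi$ is symmetric, $(\Pi,\Th_0)$ solves \eqref{ric} near $0$ in $\cI$, and $\Pi=P$ on some $[0,\e]$;

{\rm(ii)} $E^2=E$, and $\Img E(t)=\Ker N(\Pi)(t)$ for all small $t\ne0$.
\end{theorem}

The proof alternates two operations. One is symmetric Gaussian elimination on $N$, with a pivot of least vanishing order. The other corrects an approximation of $P$ by solving an equation of Briot--Bouquet type. Square integrability of $\Th$ makes each corrected approximation accurate enough to determine the next pivot.

\begin{proof}
Consider triples $(k,\Pi,Z)$, where $k\ge0$ is an integer, $\Pi\in\cO$ is a symmetric $n\times n$ matrix, and $Z\in\cO[1/t]$ is a symmetric $m\times m$ matrix. Given such a triple, write $K,L,N$ for the values at $\Pi$, and put
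$$E=I-ZN,\qquad\hN=NE,\qquad\Delta=P-\Pi.$$
Call the triple a {\it reduction} if
\begin{equation}\label{red}
\Delta=o(t^k)\ \text{ as }t\downarrow0,\qquad ZNZ=Z,\qquad t^kZ\in\cO,\qquad E\in\cO,\qquad\hN\in t^k\cO.
\end{equation}
Thus $Z$ inverts a part of $N$, and $\hN$ is the remaining Schur complement. The identity $ZNZ=Z$ gives
\begin{equation}\label{alg}
E^2=E,\qquad EZ=0,\qquad ZNE=0,\qquad\hN=E^\top N=E^\top NE.
\end{equation}
In particular, $\tr E$ is the rank of $E$, a constant nonnegative integer. The triple $(0,P(0),0)$ is a reduction. We choose a reduction for which $\tr E$ is least.

\smallskip
{\it Step 1: the error equation.} This step applies to every reduction. Let $K_1[\cdot]$, $L_1[\cdot]$, $N_1[\cdot]$ be the linear parts of the three affine maps, and put
$$\Th_0=-ZL,\qquad\rho=\dot\Pi+K+L^\top\Th_0,\qquad e=L_1[\Delta]+N_1[\Delta]\Th.$$
Note that $\rho$ is symmetric and $|e|\le c|\Delta|(1+|\Th|)$. For a.e.\ small $t>0$, the second equation of \eqref{ric} gives
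\begin{equation}\label{err1}
L=-N\Th-e,\qquad\Th-\Th_0=E\Th-Ze.
\end{equation}
By \eqref{red}, $E$ and $|Z||\Delta|$ are bounded. Hence $\Th_0$ is square integrable to the right of $0$. By (Q1), $\Th_0\in\cO$, and so $\rho\in\cO$.

The first equation of \eqref{ric}, followed by \eqref{err1}, gives
\begin{align*}
\dot\Delta+\rho&=-K_1[\Delta]-L_1[\Delta]^\top\Th-L^\top(\Th-\Th_0)\\
&=\Th^\top\hN\Th+e^\top E\Th-\Th_0^\top e-K_1[\Delta]-L_1[\Delta]^\top\Th.
\end{align*}
Therefore
\begin{equation}\label{err2}
|\dot\Delta+\rho|\le c\,(1+|\Th|^2)\big(|\hN|+|\Delta|\big)\qquad\text{for a.e.\ small }t>0.
\end{equation}
Here $\Delta(0)=0$, $\Delta=o(t^k)$, $\hN=O(t^k)$, and $|\Th|^2$ is integrable. Integrating \eqref{err2} shows that $\int_0^t\rho=o(t^k)$. By (Q2), $\rho\in t^k\cO$.

\smallskip
{\it Step 2: we may assume $\rho=0$.} For small $y\in\Sym^n$ put $\Pi_y=\Pi+t^ky$, and let $K_y,L_y,N_y$ be the values at $\Pi_y$. Set
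$$\delta=N_y-N=t^kN_1[y],\qquad Y=t^kZ\in\cO,\qquad F_y=(I+Z\delta)^{-1}=(I+YN_1[y])^{-1}.$$
The entries of $F_y$ are rational in $y$ with coefficients in $\cO$, and their common denominator equals $1$ at $y=0$. Define
$$Z_y=F_yZ=ZF_y^\top,\qquad E_y=I-Z_yN_y.$$
Then $Z_y$ is symmetric, and
\begin{equation}\label{pert}
Z_yN_yZ_y=Z_y,\qquad E_y=F_yE,\qquad N_yE_y=\hN+E^\top\delta E_y.
\end{equation}
Indeed, $Z_yN_yZ_y=F_y(Z+Z\delta Z)F_y^\top=ZF_y^\top$, and $E_y=F_y(I+Z\delta-ZN_y)=F_yE$. For the third identity, $ZN_yE_y=F_y^{-1}Z_yN_yE_y=0$ gives
$$N_yE_y=E^\top N_yE_y=\hN E_y+E^\top\delta E_y,$$
and $\hN E_y=\hN$ because $\hN Z_y=NEZF_y^\top=0$.

The new gain is
$$\Th_y=-Z_yL_y=F_y(\Th_0-YL_1[y]),\qquad\text{so that}\qquad\Th_y-\Th_0=-Y(L_1[y]+N_1[y]\Th_y).$$
Since $-L^\top Y=t^k\Th_0^\top$, we obtain
\begin{gather*}
K_y+L_y^\top\Th_y-K-L^\top\Th_0=t^kg(t,y),\\
g(t,y):=K_1[y]+L_1[y]^\top\Th_y+\Th_0^\top\big(L_1[y]+N_1[y]\Th_y\big).
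\end{gather*}
The left side of the first line is symmetric, hence so is $g$. Also $t^{-k}\rho\in\cO$ by Step 1. Lemma \ref{lem:ode} now provides a symmetric $y\in\cO$ with
$$y(0)=0,\qquad\frac{d}{dt}(t^ky)=-t^k\big(t^{-k}\rho+g(t,y)\big).$$
For this $y$ we have $\dot\Pi_y+K_y+L_y^\top\Th_y=0$ and $P-\Pi_y=o(t^k)$. By \eqref{pert}, $(k,\Pi_y,Z_y)$ is a reduction, and $E_y$ has the same rank as $E$. We replace the chosen reduction by this one. From now on $\rho=0$.

\smallskip
{\it Step 3: the Schur complement vanishes.} By \eqref{err2} and Gronwall's inequality,
\begin{equation}\label{gron}
|\Delta(t)|\le c\int_0^t(1+|\Th|^2)|\hN|\,dr\qquad\text{for small }t>0.
\end{equation}
Suppose $\hN\ne0$. Then $\hN=t^l\widetilde N$ with $l\ge k$, $\widetilde N\in\cO$ and $\widetilde N(0)\ne0$. By \eqref{gron}, $\Delta=o(t^l)$. Since $\widetilde N(0)$ is symmetric, there is $v\in\R^m$ with $v^\top\widetilde N(0)v\ne0$. Thus $d=v^\top\hN v$ is $t^l$ times a unit, and $d^{-1}\hN\in\cO$. Put
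$$Z'=Z+d^{-1}Evv^\top E^\top.$$
Then $t^lZ'\in\cO$, and \eqref{alg} gives $Z'NZ'=Z'$. Moreover,
$$E':=I-Z'N=E-Evv^\top(d^{-1}\hN)\in\cO,\qquad NE'=\hN-\hN vv^\top(d^{-1}\hN)\in t^l\cO.$$
So $(l,\Pi,Z')$ is a reduction. But
$$\tr E'=\tr E-d^{-1}v^\top\hN Ev=\tr E-1,$$
which contradicts minimality. Hence $\hN=0$.

\smallskip
{\it Step 4: conclusion.} By \eqref{gron}, $P=\Pi$ on some $[0,\e]$, and so $e=0$ there. Now \eqref{err1} gives $L+N\Th_0=-\hN\Th=0$ a.e.\ on $(0,\e)$. By (Q3) this identity holds in $\cO$. Together with $\rho=0$, it proves (i).

Finally, $NE=0$ gives $\Img E\subseteq\Ker N$. For small $t\ne0$, the formula $E=I-ZN$ shows that $E$ fixes $\Ker N$. This proves (ii).
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Here $\cT=[0,T]$, and stationary controls are optimal. By Proposition \ref{prop:fb}, $\Th^*$ is an optimal strategy that generates the least-norm controls.

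Let $\Th$ be any admissible strategy, let $\tau\in\Sigma(\Th)$, and fix $s<\tau$. Let $U$ and $\cX$ be the matrix control and state generated by $\Th$ with $\cX(s)=I$. The function $\Lambda=\E[\cX\cX^\top]$ is continuous, and
$$\int_s^T\tr(\Th\Lambda\Th^\top)\,dt=\E\int_s^T\tr(UU^\top)\,dt<\infty.$$
If $\Lambda(\tau)$ were positive definite, $\Th$ would be square integrable near $\tau$. Hence there is a deterministic unit vector $z$ with $z^\top\cX(\tau)=0$ a.s. So $M=\E\cX$ is singular at $\tau$. Since $\dot M=(A+B\Th)M$ and $M(s)=I$, this forces $\int_s^\tau|B\Th|\,dt=\infty$.

Now take $\Th=\Th^*$. Let $\Phi$ be the transition matrix of $A$, and put $\kappa=\int_s^\tau|A|\,dt$. Then
$$0=z^\top M(\tau)z=z^\top\Phi(\tau,s)z+\int_s^\tau z^\top\Phi(\tau,t)B(t)\,\E[U_s(t)]z\,dt.$$
We have $|\Phi(\tau,t)-I|\le e^\kappa-1$ for $t\in[s,\tau]$. The Cauchy--Schwarz inequality gives
$$2-e^\kappa\le e^\kappa\Big(|H(s)|\int_s^\tau|B|^2dt\Big)^{1/2}.$$
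Letting $s\uparrow\tau$ proves \eqref{rate} for $\tau\in\Sigma(\Th^*)$. In particular, $\Sigma(\Th^*)\subseteq\Sigma$.

Next let $\Th$ be optimal and $\tau\in(0,T]\setminus\Sigma(\Th)$. Choose $a<\tau$ with $\Th\in L^2(a,\tau)$. For $s\in[a,\tau]$, take the control generated by $\Th$ from $(s,x)$ and replace its tail after $\tau$ by $U_\tau X(\tau)$. The result is stationary by Lemma \ref{lem:bell}. Thus
$$\lan H(s)x,x\ran\le\E\int_s^\tau|\Th X|^2dt+\E\lan H(\tau)X(\tau),X(\tau)\ran\le c|x|^2,$$
with $c$ independent of $s$. So $\tau\notin\Sigma$. We have shown that $\Sigma\subseteq\Sigma(\Th)$, and hence $\Sigma=\Sigma(\Th^*)$.

If $(a,b]\cap\Sigma=\emptyset$, then $\Th^*\in L^2(a,b)$ by Proposition \ref{prop:adm} and compactness. Lemma \ref{lem:ric}(1) gives \eqref{ric} on $[a,b]$. As $\Sigma$ is closed, it follows that $\Gamma\subseteq\Sigma$.

It remains to check the sign of $N(P)$. Given a deterministic $w\in L^2(a,b;\R^m)$, start from $(a,0)$ with the head $u=\Th^*X+w$ and a stationary tail. By \eqref{square},
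$$0\le J(a,0;u)=\int_a^b\lan N(P)w,w\ran\,dt.$$
Thus $N(P)\ge0$ a.e.\ on $[a,b]$.
\end{proof}

Part (2) follows from a local statement, which for $\tau<T$ requires stationary controls at only one initial time.

\begin{proposition}\label{prop:local}
Let $\mu$ be quasi-analytic, and let the coefficients be of class $C^\mu$ near $\tau$. Assume either that $\tau\in\cT$ and $\tau<T$, or that $\tau=T$ and, for some $\e>0$, $[T-\e,T]\subseteq\cT$ and $\Th^*\in L^2(T-\e,T)$. Then $\cT$ contains a neighborhood of $\tau$ in $[0,T]$, and $P$, $H$, $\Th^*$ are of class $C^\mu$ near $\tau$.
\end{proposition}

\begin{proof}
If $\tau<T$, Proposition \ref{prop:fb} and Lemma \ref{lem:ric}(1) show that $(P,\Th^*)$ solves \eqref{ric} on $[\tau,\tau+\e_\tau]$. Apply Theorem \ref{thm:cont} in the variable $t-\tau$, with $\cI=\R$ if $\tau>0$ and $\cI=[0,\infty)$ if $\tau=0$. If $\tau=T$, Lemma \ref{lem:ric}(1) gives \eqref{ric} on $[T-\e,T]$. In that case apply the theorem in the variable $T-t$ to the maps $-K,-L,-N$, with $\cI=[0,\infty)$.

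In each case we obtain a neighborhood $[a,b]$ of $\tau$ in $[0,T]$ and functions $\Pi,\Th_0,E$ of class $C^\mu$ on it. Here $b\in\cT$, $\Pi(b)=P(b)$, the pair $(\Pi,\Th_0)$ solves \eqref{ric}, and $\Img E=\Ker N(\Pi)$ except possibly at $\tau$. Lemma \ref{lem:ric}(2) gives $[a,b]\subseteq\cT$ and $P=\Pi$ on all of $[a,b]$, including the part to the left of $\tau$.

We turn to $H$ and $\Th^*$. Let $p$ be the constant rank of $E$. Let the columns of a constant matrix $\Xi_0$ form a basis of $\Img E(\tau)$, and put $\Xi=E\Xi_0$. After shrinking $[a,b]$, the columns of $\Xi$ form a basis of $\Img E$ throughout. Put
$$\Th_1=\big(I-\Xi(\Xi^\top\Xi)^{-1}\Xi^\top\big)\Th_0.$$
By Lemma \ref{lem:ric}(2), the heads of the stationary controls at $(s,x)$, $s\in[a,b]$, are exactly the processes $u=\Th_1X+\Xi w$, where $w$ is progressively measurable, $\R^p$-valued and square integrable. Since $\Xi^\top\Th_1=0$, minimizing first over the tail gives
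$$\lan H(s)x,x\ran=\min_w\E\Big[\int_s^b\big(|\Th_1X|^2+|\Xi w|^2\big)dt+\lan H(b)X(b),X(b)\ran\Big].$$
Theorem \ref{thm:std} applies to this problem. So $H$ solves a differential equation whose right side is rational in $H$, with $C^\mu$ coefficients and denominator
$$\det\big(\Xi^\top(I+D^\top HD)\Xi\big)>0.$$
Apply Lemma \ref{lem:ode} with $k=0$ to the equation for $H-H(\tau)$. By uniqueness for ordinary differential equations, $H$ is of class $C^\mu$ near $\tau$. Theorem \ref{thm:std} also gives $U_a=\Th_2\cX_a$ on $[a,b]$, where
$$\Th_2=\Th_1-\Xi\big(\Xi^\top(I+D^\top HD)\Xi\big)^{-1}\Xi^\top\big(B^\top H+D^\top H(C+D\Th_1)\big).$$
If $p=0$, the terms containing $\Xi$ are absent and the equation for $H$ is linear.

Since $\Th_2$ is bounded, $\E\cX_a$ is invertible on $[a,b]$. Comparing with Proposition \ref{prop:fb}, we get $\Th^*=\Th_2$ a.e.\ on $[a,b]$. Thus $\Th^*$ is of class $C^\mu$ near $\tau$.
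\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
We have $\cT=[0,T]$ and $\Sigma=\Sigma(\Th^*)$. Apply Proposition \ref{prop:local}.
\end{proof}

\begin{remark}
Suppose that $J(0,0;\cdot)\ge0$ and that the coefficients lie in a quasi-analytic class. Extending controls by zero gives $J(s,0;\cdot)\ge0$ for all $s$. Proposition \ref{prop:local} then says that the initial times $s<T$ at which every initial state has an optimal control form an open subset of $[0,T)$. Example \ref{ex:intro}(2) shows that the hypothesis $\tau\in\cT$ cannot be dropped, even when every other time belongs to $\cT$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
For $\alpha\in(\Sigma_0\cup\{0\})\setminus\{T\}$, let $\alpha^+$ be the next point of $\Sigma_0\cup\{T\}$, and put $\alpha^\circ=(\alpha+\alpha^+)/2$. Since $\Sigma_0$ is compact and well-ordered, the intervals $[\alpha,\alpha^+)$ form an at most countable partition of $[0,T)$. By Lemma \ref{lem:bump}, choose nonnegative functions as follows.
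\begin{itemize}
\item If $\alpha^+\in\Sigma_0$, then $B_\alpha$ is positive exactly on $(\alpha^\circ,\alpha^+)$. Otherwise $B_\alpha=0$.
\item If $\alpha\in\Gamma_0$, then $q_\alpha$ is positive exactly on $(\alpha,\alpha^\circ)$. Otherwise $q_\alpha=0$.
\end{itemize}
Scale them so that $\sum_\alpha(\|B_\alpha\|_*+\|q_\alpha\|_*)<\infty$, where $\|\cdot\|_*$ is the Banach algebra norm of that lemma. Put
$$\beta_\alpha(t)=\int_t^TB_\alpha^2,\qquad B=\sum_\alpha B_\alpha,\qquad q=\sum_\alpha q_\alpha,\qquad r=\sum_\alpha B_\alpha\beta_\alpha.$$
Since $\|\beta_\alpha\|_*\le(T+1)\|B_\alpha\|_*^2$, the three series converge in this norm. Let $G=1$ if $T\in\Gamma_0$ and $G=0$ otherwise. Consider
$$dX=Bu\,dt,\qquad J(s,x;u)=\E\Big[\int_s^T\big((ru+B^2X)^2+qX^2\big)dt+GX(T)^2\Big].$$
All coefficients are of class $C^\mu$.

Fix $s\in[\alpha,\alpha^+)$. Since $B=0$ on $[\alpha,\alpha^\circ]$, every control costs at least $x^2\int_s^Tq_\alpha$. If $\alpha^+\notin\Sigma_0$, then $\alpha^+=T$, $G=0$, and $u=0$ attains this bound. If $\alpha^+\in\Sigma_0$, the bound is attained by
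\begin{equation}\label{explicit}
u(t)=-\frac{B_\alpha(t)}{\beta_\alpha(s)}\,x,\qquad X(t)=\frac{\beta_\alpha(t)}{\beta_\alpha(s)}\,x,
\end{equation}
both of which vanish for $t\ge\alpha^+$. So the problem is open-loop solvable, and $P(s)=\int_s^Tq_\alpha$.

Every optimal control satisfies $ru+B^2X=0$. If $\alpha^+\in\Sigma_0$, this gives $\dot X=(\dot\beta_\alpha/\beta_\alpha)X$ on $[s,\alpha^+)$, so the control agrees with \eqref{explicit} wherever $B_\alpha>0$. The control in \eqref{explicit} vanishes elsewhere and therefore has least norm. Consequently,
$$H(s)=\frac1{\beta_\alpha(s)}\quad\text{if }\alpha^+\in\Sigma_0,\qquad H(s)=0\quad\text{otherwise}.$$

If $\tau\in\Sigma_0$ and $s<\tau$, then $\alpha^+\in\Sigma_0$ and $\alpha^+\le\tau$. Hence $H(s)\int_s^\tau B^2\ge1$, with equality when $\alpha^+=\tau$. At every other $\tau\in(0,T]$, $H$ is bounded on a left neighborhood. This proves $\Sigma=\Sigma_0$ and the claim about equality in \eqref{rate}.

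Finally, $P$ is continuous on each $[\alpha,\alpha^+)$. For $\tau\in\Sigma_0\cup\{T\}$ and $s<\tau$ we have $0\le P(s)\le\int_s^\tau q$, so $P(\tau^-)=0$. At such a time, $P(\tau)>0$ exactly when $\tau\in\Gamma_0$. Thus $\Gamma=\Gamma_0$.
\end{proof}

\begin{remark}\label{rem:weak}
Take $\Sigma_0=\{T/2\}$ above. Every optimal state starting at time $0$ vanishes at $T/2$. Under a feedback $u=\Th X+v$ with $\Th$ locally square integrable on $(0,T)$, the difference of two states solves $\dot X=B\Th X$. As $B$ vanishes near $0$, this difference cannot vanish at $T/2$ unless it vanishes at $0$. So no such feedback is optimal for all initial states.

The strategies of \cite[Definition 2.4]{SW} and \cite[Definition 2.6]{WLX}, in the arXiv versions, are required to be locally square integrable in the interior. The equivalence with open-loop solvability stated in those papers therefore needs an additional hypothesis. For the model without mean-field terms or switching, Corollary \ref{cor:nonh} supplies one.
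\end{remark}

\section{Non-Homogeneous Problems and Zero-Sum Games}\label{sec:ext}

First add square integrable progressively measurable processes to the drift and the diffusion in \eqref{state}. Add to \eqref{cost} a term
$$\E\Big[\int_s^T\big(\lan\varphi,X\ran+\lan\psi,u\ran\big)dt+\lan\zeta,X(T)\ran\Big],$$
where $\varphi,\psi$ are square integrable and progressively measurable, and $\zeta\in L^2(\cF_T;\R^n)$. No smoothness is required of these data.

\begin{corollary}\label{cor:nonh}
Suppose the non-homogeneous problem is open-loop solvable. Then so is Problem (LQ). There is a process $v$, independent of the initial pair, such that $u=\Th^*X+v$ determines a unique control in $\sU[s,T]$ from each $(s,x)$, and this control is optimal. If $(a,b]\cap\Sigma=\emptyset$, then $\E\int_a^b|v|^2dt<\infty$. In particular, if the matrix coefficients lie in a quasi-analytic class on $[0,T)$, then $\Th^*$ lies in that class, and $\Th^*$ and $v$ are square integrable on $[0,b]$ for every $b<T$.
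\end{corollary}

\begin{proof}
Call a control stationary for the new problem if the derivative of the new cost with respect to the control vanishes there. This derivative is affine in $(\xi,u)$, with linear part $2\cB_s(\xi,u;0,\cdot)$. The difference of optimal controls at $(s,x)$ and $(s,0)$ is therefore stationary for Problem (LQ). Existence of a minimum also forces $J(s,0;\cdot)\ge0$. Hence Problem (LQ) is open-loop solvable, and stationary controls are optimal in both problems.

Let $(\bar X,\bar u)$ be optimal for the new problem at $(0,0)$, and put $v=\bar u-\Th^*\bar X$. The tail of $\bar u$ is stationary at $(s,\bar X(s))$. So
$$u=\bar u+U_s\big(x-\bar X(s)\big)$$
is stationary at $(s,x)$. Its state is $X=\bar X+\cX_s(x-\bar X(s))$, and thus $u=\Th^*X+v$. Uniqueness follows by applying Proposition \ref{prop:adm} to the difference of two solutions. The integrability of $v$ follows from $\E\sup|\bar X|^2<\infty$ and Theorem \ref{thm:main}.
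\end{proof}

Now return to \eqref{state}--\eqref{cost} and split the control as $u=(u_1,u_2)$. The first player minimizes $J$ and the second maximizes it. As in \cite{SY}, a control $\bar u$ is an {\it open-loop saddle point} at $(s,x)$ if
$$J(s,x;(\bar u_1,u_2))\le J(s,x;\bar u)\le J(s,x;(u_1,\bar u_2))\qquad\text{for all }(u_1,u_2)\in\sU[s,T].$$
Feedback representations under uniform convexity-concavity were obtained by Sun \cite{Sun}. The next result needs no uniformity. Let $N_{11}$ and $N_{22}$ be the diagonal blocks of $N(P)$.

\begin{corollary}
Suppose the game has an open-loop saddle point at every $(s,x)$. Then parts {\rm(1)} and {\rm(2)} of Theorem \ref{thm:main} hold with saddle points in place of optimal controls, with $P$ the value matrix of the game, and with $N_{11}\ge0$, $N_{22}\le0$ in place of $N(P)\ge0$.

If $(a,b]\cap\Sigma=\emptyset$, then $\Th^*$ is also a closed-loop saddle point of the game on $[a,b]$ with terminal weight $P(b)$. That is, when one player uses the corresponding rows of $\Th^*$ as a feedback, the other gains nothing by deviating.
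\end{corollary}

\begin{proof}
By \eqref{expand}, a control is a saddle point if and only if it is stationary and
\begin{equation}\label{cc}
J(s,0;(v_1,0))\ge0\ge J(s,0;(0,v_2))\qquad\text{for all }v_1,v_2.
\end{equation}
So $\cT=[0,T]$, and the saddle points are the stationary controls. These are the only properties used in the proofs of (1) and (2), apart from the verification of $N(P)\ge0$.

Let $(a,b]\cap\Sigma=\emptyset$ and $[t,t+h]\subseteq[a,b]$. Start from $(t,0)$ with a constant head $(w,0)$ on $[t,t+h]$ and a stationary tail. Call this control $u=(u_1,u_2)$. Since $u_2$ has zero head, $\cB_t(0,u;0,(0,u_2))=0$. By \eqref{expand} and \eqref{cc},
$$J(t,0;u)=J(t,0;(u_1,0))-J(t,0;(0,u_2))\ge0.$$
By \eqref{est}, $\E\int_t^{t+h}|\Th^*X|^2dr\le ch\int_t^{t+h}|\Th^*|^2dr=o(h)$. So \eqref{square} gives
$$0\le J(t,0;u)=\int_t^{t+h}\lan N_{11}w,w\ran\,dr+o(h).$$
Thus $N_{11}\ge0$ at its Lebesgue points. In the same way $N_{22}\le0$. For a unilateral deviation, one component of $u-\Th^*X$ vanishes, so the last claim follows from \eqref{square}.
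\end{proof}

\section{Concluding Remarks}\label{sec:end}

For open-loop solvable problems with deterministic coefficients, the singular times in generalized closed-loop solvability are determined by the problem, and every optimal strategy has them. Quasi-analytic coefficients exclude them before the terminal time. In every other class of Definition \ref{def:class}, they are constrained only by compactness and well-ordering.

Two questions remain. We have no upper bound for the growth of $\Th^*$ at $T$, and we do not know whether it is always polynomial for constant coefficients. Also, Theorem \ref{thm:cont} concerns ordinary differential equations and does not apply to the backward stochastic Riccati equation that arises with random coefficients.

\appendix
\section{Denjoy--Carleman Classes}\label{app}

Let $\mu$ be a weight, define $\cO$ as in Section \ref{sec:ric}, and put $\cI_\e=\cI\cap[-\e,\e]$. Define
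$$\|\phi\|_\e=\sum_{j\ge0}\frac{\e^j}{j!\,\mu_j}\sup_{\cI_\e}|\phi^{(j)}|.$$
Log-convexity gives $\mu_i\mu_j\le\mu_{i+j}$. By Leibniz's rule, the smooth functions of finite norm form a Banach algebra. A germ $\phi$ belongs to $\cO$ exactly when $\|\phi\|_\e<\infty$ for small $\e$, and in that case $\|\phi-\phi(0)\|_\e\to0$ as $\e\downarrow0$. By the Neumann series, $\phi$ is a unit of $\cO$ whenever $\phi(0)\ne0$.

The bound $\mu_{j+1}\le c^{j+1}\mu_j$ makes $\cO$ closed under differentiation. If $\phi(0)=0$, then $\phi(t)/t=\int_0^1\phi'(\sigma t)\,d\sigma$ belongs to $\cO$. The Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor} says that, for quasi-analytic $\mu$, a germ in $\cO$ with zero Taylor series is zero. Repeated division by $t$ then shows that each nonzero germ is a power of $t$ times a unit.

The next lemma treats an equation of Briot--Bouquet type. The analytic case is classical, and for $k=0$ see Komatsu \cite{Kom}.

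\begin{lemma}\label{lem:ode}
Let $k\ge0$ be an integer. Let $g(t,y)\in\Sym^n$ be defined for $(t,y)\in\cI\times\Sym^n$ near $(0,0)$. Suppose its entries are quotients of polynomials in the entries of $y$ with coefficients in $\cO$, and that the denominators do not vanish at $(0,0)$. Then there is a symmetric $y\in\cO$ with $y(0)=0$ and $(t^ky)'=t^kg(t,y)$.
\end{lemma}

\begin{proof}
Define
$$(\mathcal S\phi)(t)=t^{-k}\int_0^tr^k\phi(r)\,dr=t\int_0^1\sigma^k\phi(\sigma t)\,d\sigma.$$
Then $(\mathcal S\phi)'(t)=\phi(t)-k\int_0^1\sigma^k\phi(\sigma t)\,d\sigma$. On $\cI_\e$ it follows that
$$\sup|\mathcal S\phi|\le\e\sup|\phi|,\qquad\sup|(\mathcal S\phi)^{(j+1)}|\le2\sup|\phi^{(j)}|.$$
Since $\mu$ is nondecreasing, $\|\mathcal S\phi\|_\e\le3\e\|\phi\|_\e$.

Let $\mathcal D_\e$ be the set of symmetric matrix functions on $\cI_\e$ whose entries have $\|\cdot\|_\e$-norm at most $\eta$. Choose $\eta>0$ and $\e_1>0$ so small that each denominator $d$ satisfies
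$$\|d(\cdot,y)-d(0,0)\|_\e\le\tfrac12|d(0,0)|\qquad\text{for }\e\le\e_1,\ y\in\mathcal D_\e.$$
By the Neumann series, $y\mapsto g(\cdot,y)$ is bounded and Lipschitz on $\mathcal D_\e$, with constants independent of $\e\le\e_1$. For small $\e$, the map $y\mapsto\mathcal S\,g(\cdot,y)$ is therefore a contraction of $\mathcal D_\e$ into itself. Its fixed point is the required solution.
\end{proof}

\begin{lemma}\label{lem:bump}
Suppose the weight $\mu$ is not quasi-analytic. For each bounded open interval $O$ there is a smooth $\phi\ge0$ on $\R$ with $\{\phi>0\}=O$ and
$$\|\phi\|_*:=\sum_{j\ge0}\frac{\sup_\R|\phi^{(j)}|}{j!\,\mu_j}<\infty.$$
\end{lemma}

\begin{proof}
As above, $\|\cdot\|_*$ is a Banach algebra norm. We use \cite[Theorem 1.3.5]{Hor}: if $a_0\ge a_1\ge\cdots>0$ has finite sum $a$, there is a smooth $\chi\ge0$ supported in $[0,a]$ with $\int\chi=1$ and $|\chi^{(j)}|\le2^j/(a_0\cdots a_j)$.

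Take $a_0=\delta$ and $a_j=\min\{\delta,4\mu_{j-1}/(j\mu_j)\}$ for $j\ge1$. This sequence is nonincreasing and summable, and its sum tends to $0$ with $\delta$. For large $j$ the second term attains the minimum, so $|\chi^{(j)}|\le c_\delta2^{-j}j!\,\mu_j$ for all $j$. Thus there are nonzero nonnegative functions of finite norm with arbitrarily small support. Countably many translates of such functions, all supported in $O$, have positivity sets covering $O$. Add them with sufficiently small positive coefficients.
\end{proof}

\end{document}
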